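\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}
\title{Denser Ruzsa--Szemer\'edi graphs and the cost of approximating the vertex cover problem with an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many bits a polynomial time algorithm must send to an all-powerful oracle in order to approximate the vertex cover problem on $n$ vertices. For exact solutions, $O(n^{2-\delta})$ bits are known not to suffice unless coNP $\subseteq$ NP/poly. Under the same assumption, we extend this to the ratio $1+(\log n)^{-O(1/\delta)}$. In contrast, a zero-error randomized algorithm attains the ratio $\frac32+\epsilon$ with $O(n^{3/2}\log n)$ bits. For some constants $\epsilon_0,c>0$, the ratio $1+\epsilon_0$ cannot be attained with $O(n^{1+c/(\log\log n)^{2/3}})$ bits, unless unsatisfiability of formulas of length $s$ has nondeterministic circuits of size $s^{O(\log\log s)}$. This last bound rests on an unconditional construction of $n$-vertex graphs whose edges split into $n^{\Omega(1/(\log\log n)^{2/3})}$ induced matchings of linear size. It improves the number $n^{\Omega(1/\log\log n)}$ obtained by Fischer et al.\ in 2002.
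\end{abstract}

\newpage
\section{Introduction}
A set of vertices of a graph $G=(V,E)$ is a {\it vertex cover} if it meets every edge. The {\it vertex cover problem} (VCP) asks for a vertex cover of the minimum size, which we denote by $\tau(G)$.

\vskip 5pt

A factor of 2 is easy to achieve. Han, Punnen and Ye~\cite{hpy} combined several graph reductions, each of which loses a factor of at most $\frac32$, and showed that these reductions dispose of the whole graph as long as their ``active edge hypothesis'' holds. No such method can be expected to work on all graphs. Every fixed ratio below 2 is hard under the unique games conjecture~\cite{kr}, and a recent preprint shows it to be NP-hard~\cite{openai}. Some hard part of the instance must therefore remain after the reductions. We ask how small this part can be made.

\vskip 5pt

The question has a standard formulation~\cite{dvm}. An {\it oracle algorithm} runs in polynomial time and may send messages to an oracle of unlimited power. The oracle does not see the input, and its answers are determined by the messages it has received. The {\it cost} is the total number of bits sent to the oracle. We allow zero-error randomization: the algorithm may toss coins and give up with probability at most $\frac12$, but every cover it outputs must have the stated ratio. A kernel is the special case of a single message. So is an {\it approximate kernel} in the sense of Lokshtanov, Panolan, Ramanujan and Saurabh~\cite{lprs}.

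\vskip 5pt

For exact solutions the answer is known. The reduction of Nemhauser and Trotter~\cite{nt} gives cost $O(\tau^2)$. Dell and van Melkebeek~\cite{dvm} proved that cost $O(n^{2-\delta})$ on $n$-vertex graphs would imply coNP $\subseteq$ NP/poly. Their instances have no substantial gap, so the proof leaves open that a very small error makes the problem much more compressible. Fomin, Le, Lokshtanov, Saurabh, Thomass\'e and Zehavi~\cite{fomin} obtained the ratio $1.721$ from two queries of size $O(\tau^{3/2})$, and some ratio below 2 from queries of size $O(\tau^{1+\delta})$. They also showed that upper bounds on the density of graphs of Ruzsa--Szemer\'edi type would give cheap $(1+\epsilon)$-approximations. We know of no earlier superlinear lower bound for a constant ratio, or even for the ratio $1+1/\mathrm{polylog}\,n$.

\vskip 5pt

A {\it Ruzsa--Szemer\'edi graph}~\cite{rs} is a graph whose edges are partitioned into $t$ induced matchings with $r$ edges each. Such graphs can be very dense if $r=n^{1-o(1)}$~\cite{rs,ams}. The case $r=\Omega(n)$ is the one needed for constant-error lower bounds in property testing and streaming, and it is poorly understood. Fischer, Lehman, Newman, Raskhodnikova, Rubinfeld and Samorodnitsky~\cite{flnrrs} achieved $t=n^{\Omega(1/\log\log n)}$. Goel, Kapralov and Khanna~\cite{gkk} improved the constant $r/n$, but we know of no improvement in $t$.

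\vskip 5pt

We construct graphs with
\[
r=\Omega(n)\qquad\mbox{and}\qquad t=n^{\Omega(1/(\log\log n)^{2/3})}
\]
(Theorem~\ref{rsmain}). We then show that Ruzsa--Szemer\'edi graphs described by small circuits yield lower bounds for oracle algorithms. In particular, the bound of Dell and van Melkebeek persists, under their assumption, for the ratio $1+(\log n)^{-O(1/\delta)}$ (Theorem~\ref{low1}). For a constant ratio $1+\epsilon_0$ we rule out cost $O(n^{1+c/(\log\log n)^{2/3}})$, under a slightly superpolynomial version of that assumption (Theorem~\ref{low2}). Since $\tau\le n$, these bounds also apply to approximate kernels measured in terms of $\tau$. On the positive side, a constant number of queries with $O(\tau^{3/2})$ edges give the ratio $\frac32+\epsilon$ on every graph (Theorem~\ref{upper}). We do not settle whether every constant ratio above 1 can be attained at cost $O(n^{2-\delta})$.

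\vskip 5pt

Logarithms are to base 2. We write $\|z\|$ for the Euclidean norm of a vector, and $\|x\|_{\Z}$ for the distance from a real number $x$ to the nearest integer. A vertex set {\it spans} an edge if it contains both ends.

\section{The Approximation Algorithm}
Fix an integer $h\ge2$ and $0<\epsilon\le1$. The algorithm uses two reductions. The first shrinks the vertex set and the second shrinks the edge set.

\vskip 5pt

\noindent{\bf $\{0,1\}$-reduction:} Compute a half-integral optimal solution of the linear programming relaxation of VCP. Let $I_0$ and $I_1$ be the sets of vertices with values 0 and 1, and let $G'=G\setminus(I_0\cup I_1)$.

\begin{lemma}[Nemhauser and Trotter \cite{nt}]\label{ntl}
Adding $I_1$ to a vertex cover of $G'$ gives a vertex cover of $G$. Moreover, $\tau(G)=\tau(G')+|I_1|$ and $|V(G')|\le2\tau(G')$.
\end{lemma}

In the rest of this section $V'=V(G')$ and $n=|V'|$.

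\vskip 5pt

\noindent{\bf Sampling reduction:} Let $q=\lceil2n^{1+1/h}\rceil$. A {\it sample} of an edge set $F$ is $F$ itself if $|F|\le q$. Otherwise it consists of $q$ independent uniformly random edges of $F$. This step is standard; see~\cite{lmsv,fomin}.

\begin{lemma}\label{sample}
With probability at least $1-(2/e^2)^n$, every vertex set that spans no edge of the sample spans at most $n^{-1/h}|F|$ edges of $F$.
\end{lemma}
\begin{proof}
We may assume $|F|>q$. A fixed set spanning more than $n^{-1/h}|F|$ edges avoids the sample with probability at most $\exp(-qn^{-1/h})\le e^{-2n}$. There are $2^n$ sets.
\end{proof}

\vskip 5pt

The algorithm collects several small sets, each of which covers only some of the edges. It chooses its queries so that any $h$ of these sets together cover all the edges. Some $h$ of them must overlap substantially, and their union is returned. The ratios that arise this way also occur for stochastic vertex cover~\cite{ddh} and in one-way communication~\cite{dgr}.

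Given sets $S_1,S_2,\ldots\subseteq V'$ and an index set $P$, let $W_P=V'\setminus\bigcup_{a\in P}S_a$. Let $E_P$ be the set of edges of $G'$ spanned by $W_P$.

\vskip 10pt
\begin{itemize}
\item[~]{\large\bf The Union Algorithm}
\item[Step 1:~] \{* \textsf{Initialize} *\} Apply the $\{0,1\}$-reduction. Let $L=\lceil2h^2/\epsilon\rceil$. \textbf{If} $L^h(2/e^2)^n>\frac12$ \textbf{then} solve VCP on $G'$ by enumeration, output the solution together with $I_1$ and STOP \textbf{endif}
\item[Step 2:~] \{* \textsf{Queries} *\} \textbf{For} $a=1,\ldots,L$ \textbf{do}
\begin{enumerate}
\item Draw a new sample of $E_P$ for every $P\subseteq\{1,\ldots,a-1\}$ with $|P|<h$. Let $F_a$ be the union of these samples.
\item Obtain from the oracle a minimum vertex cover $S_a$ of $(V',F_a)$.
\end{enumerate}
\item[Step 3:~] \{* \textsf{Union} *\} Choose $P\subseteq\{1,\ldots,L\}$ with $|P|=h$ and $|W_P|$ maximum. \textbf{If} $E_P=\emptyset$ \textbf{then} output $I_1\cup(V'\setminus W_P)$ \textbf{else} give up \textbf{endif}
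\end{itemize}

\begin{theorem}\label{upper}
For fixed $h$ and $\epsilon$, the Union Algorithm is a zero-error oracle algorithm with ratio $2-2^{1-h}+\epsilon$. It makes a constant number of queries, each a subgraph of $G$ with $O(\tau^{1+1/h})$ edges, where $\tau=\tau(G)$. For $h=2$ it has ratio $\frac32+\epsilon$ and cost $O(\tau^{3/2}\log\tau)$.
\end{theorem}
\begin{proof}
Each query is a union of at most $L^{h-1}$ samples, and $n\le2\tau$. This gives the bounds on the queries.

With probability at least $\frac12$, the conclusion of Lemma~\ref{sample} holds for all the samples. Suppose it does. If $a$ is the largest element of $P$, then $E_P$ consists of the edges of $E_{P\setminus\{a\}}$ spanned by $V'\setminus S_a$. By induction, $|E_P|\le n^{2-|P|/h}$ for $|P|<h$. For $|P|=h$ we get $|E_{P\setminus\{a\}}|\le q$, so $E_{P\setminus\{a\}}\subseteq F_a$ and $E_P=\emptyset$. Hence the algorithm does not give up.

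The bound on the ratio holds for every outcome of the coins. Let $x=\tau(G')/n\ge\frac12$, so that $|S_a|\le xn$ for all $a$. Let $d_v$ be the number of sets $S_a$ that miss $v$. For a uniformly random $P$ of size $h$,
\[
\Pr[v\in W_P]\ge\left(\frac{\max\{0,d_v-h\}}{L}\right)^h\ge\left(\frac{d_v}{L}\right)^h-\frac{h^2}{L}.
\]
The average of $d_v/L$ over $V'$ is at least $1-x$. By convexity, the set chosen in Step 3 has $|W_P|\ge((1-x)^h-h^2/L)n$. Therefore
\[
\frac{|V'\setminus W_P|}{\tau(G')}\le\sum_{a=0}^{h-1}(1-x)^a+\frac{h^2}{Lx}\le2-2^{1-h}+\epsilon .
\]
Lemma~\ref{ntl} transfers this ratio to $G$.
\end{proof}

\section{Ruzsa--Szemer\'edi Graphs}
An {\it $(r,t)$-RS graph} is a graph whose edge set is the union of matchings $M_1,\ldots,M_t$, each with $r$ edges, such that $V(M_j)$ spans no edge of $M_i$ for $i\ne j$. A family of such graphs is {\it succinct} if each $n$-vertex member has a Boolean circuit of size $n(\log n)^{O(1)}$ that lists the edges of $M_i$ on input $i$. The circuits need not be uniform. A circuit of this size can store $(\log n)^{O(1)}$ bits for every vertex and every matching, and it can sort $n$ records.

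We give two constructions. Each produces a graph of order $n_d$ for every large integer $d$, with $n_{d+1}/n_d=(\log n_d)^{O(1)}$. This suffices to handle every large $n$. Take the last member with $n_d\le n$, form $\lfloor n/n_d\rfloor$ disjoint copies, and add isolated vertices. Then $t$ is unchanged, $r/n$ drops by a factor of at most 2, and $\log n_d=(1-o(1))\log n$.

The first construction is the classical one based on Behrend's sphere~\cite{behrend,rs,ams}, with the parameters that we need.

\begin{lemma}\label{sphere}
For every fixed integer $a\ge1$ there are succinct $(r,t)$-RS graphs of every large order $n$ with $r=\Omega(n/(\log n)^{2a+2})$ and $t\ge n^{a/(a+1)-o(1)}$.
\end{lemma}
\begin{proof}
Let $m=d^a$. The two sides of the graph are $\{1,\ldots,dm\}^d$ and a disjoint copy of $\{1,\ldots,dm+m\}^d$, so $(dm)^d\le n\le4(dm)^d$. Choose $t\ge m^d/(dm^2)$ vectors $i\in\{1,\ldots,m\}^d$ with the same squared norm $\rho$. Let $c_i$ be a most frequent value of $\ip ui$ on the first side, and let
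\[
M_i=\{(u,u+i):\ip ui=c_i\}.
\]
Then $|M_i|\ge(dm)^d/d^{2a+2}$, and $d\le\log n$. If $V(M_j)$ spans the edge $(u,u+i)$, then $\ip uj=c_j$ and $\ip{u+i}j=c_j+\rho$. So $\ip ij=\rho$, which forces $i=j$. Truncate the matchings to a common size. A circuit that stores the pairs $(i,c_i)$ can test every $u$ and list those that qualify.
\end{proof}

\vskip 10pt

This proof distinguishes $i$ from $j$ by checking the single number $\ip i{i-j}$. The matchings are short because only a small fraction of the vertices have a prescribed value of $\ip ui$. The construction of~\cite{flnrrs} keeps a constant fraction of the vertices, but it checks inner products only to constant relative precision, and so it has only $2^{O(d)}$ matchings in dimension $d$.

Our second construction has growing precision and still keeps a constant fraction of the vertices. It replaces $i$ by a sparse random vector $R$, and checks $\ip R{i-j}$ by several coarse tests. Each test is placed in a list of similar tests. A vertex is judged only by the total number of its tests that come out true.

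\vskip 5pt

\noindent{\bf Parameters:} Let $d$ be large, and put
\[
b=\lfloor(\log d)^{1/3}\rfloor,\qquad m=2^b,\qquad k=200b,
\]
\[
\Delta=\lceil\sqrt d/m^4\rceil,\qquad\sigma_0^2=d/m^3,\qquad\sigma_1^2=m^{11}.
\]
For large $d$ we have $k\le m\le\Delta\le2\sqrt d/m^4$ and $m^{11}\le d$.

\begin{lemma}\label{labels}
There is a set $J\subseteq\{0,\ldots,m-1\}^d$ of at least $m^{d/2}$ vectors such that $d\le\ip i{i-j}\le dm^2/2$ for all distinct $i,j\in J$.
\end{lemma}
\begin{proof}
At least $m^d/(dm^2)$ of the vectors have the same norm. For these, $\ip i{i-j}=\frac12\|i-j\|^2$. An integer vector $z$ with $\|z\|^2<2d$ has $\sum_\ell|z_\ell|\le2d$, so there are at most $2^d\binom{3d}d\le16^d$ such vectors. Greedy selection gives at least $(m/16)^d/(dm^2)\ge m^{d/2}$ vectors with pairwise squared distances at least $2d$.
\end{proof}

\vskip 5pt

The elements of $J$ are called {\it labels}. They will index the matchings.

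\begin{lemma}\label{freq}
There are $\omega_1,\ldots,\omega_k\in[0,100]$, all multiples of $1/(100m^2)$, such that for every $x\in[\frac12,m^2]$ at most $k/2$ indices $w$ satisfy $\|\omega_wx\|_{\Z}<\frac1{10}$.
\end{lemma}
\begin{proof}
Choose the $\omega_w$ independently and uniformly from $[0,100]$. For fixed $x\ge\frac12$ we have $\Pr[\|\omega_wx\|_{\Z}<\frac15]\le0.42$. By Hoeffding's inequality, this event holds for more than $k/2$ indices with probability at most $e^{-k/80}=e^{-2.5b}$. The interval contains at most $1000\cdot4^b$ multiples of $1/1000$, so for large $d$ some choice is good for all of them.

Round each $\omega_w$ down to a multiple of $1/(100m^2)$. This changes $\omega_wx$ by at most $0.01$. Moving $x$ to the nearest multiple of $1/1000$ changes it by at most $0.05$. Since $0.2-0.06>0.1$, the claim follows.
\end{proof}

\vskip 10pt

\noindent{\bf Terms:} For $1\le w\le k$ and an integer $y$, let
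\[
g_w(y)=\lfloor20\,\omega_w\,y\,\Delta/d\rfloor\bmod20 .
\]
If $g_w(y)=g_w(y')$, then $\|\omega_w(y-y')\Delta/d\|_{\Z}<\frac1{20}$. A {\it term of type $w$} is a pair $(Q,\theta)\in\Z^d\times\{0,\ldots,19\}$. It is {\it true for} a label $j$ if $g_w(\ip Qj)=\theta$.

Let $\gamma_\sigma$ be the distribution on $\Z$ with $\gamma_\sigma(y)$ proportional to $\exp(-y^2/2\sigma^2)$. For $\sigma\ge2$ it has mean 0, variance $O(\sigma^2)$ and entropy $O(\log\sigma)$. In a {\it random term}, the coordinates of $Q$ are independent with law $\gamma_{\sigma_1}$, and $\theta$ is uniform and independent of $Q$. A random term is true for a given label with probability $\frac1{20}$, and this event is independent of $Q$.

\vskip 5pt

\noindent{\bf States:} A {\it state} consists of a vector $X\in\Z^d$ and, for each $w$, two lists $A_w$ and $B_w$ of terms of type $w$. In a {\it left state}, $A_w$ has $b+1$ terms and $B_w$ has $b$ terms. In a {\it right state} these lengths are exchanged. In a {\it random state}, the coordinates of $X$ have law $\gamma_{\sigma_0}$, the terms are random, and all these choices are independent. Let $\nu$ be the law of a random right state.

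For a state $u$, let $\alpha_j(u)$ be the number of terms in $A_1,\ldots,A_k$ that are true for $j$. Define $\beta_j(u)$ in the same way from $B_1,\ldots,B_k$. For a random left state their means are $\bar\alpha=k(b+1)/20$ and $\bar\beta=kb/20$. A state {\it passes} $j$ if $|\ip Xj|\le d/10$ and, in addition,
\[
\begin{array}{lll}
\alpha_j\ge\bar\alpha-0.1k,\quad&\beta_j\le\bar\beta+0.1k\quad&\mbox{for a left state,}\\[3pt]
\alpha_j\le\bar\alpha-0.9k,&\beta_j\ge\bar\beta+0.9k&\mbox{for a right state.}
\end{array}
\]

\vskip 5pt

\noindent{\bf Moves:} For a label $i$, an {\it $i$-move} turns a left state $u$ into a right state $v$ as follows.
\begin{enumerate}
\item Choose $R\in\{0,1\}^d$ with independent coordinates and $\Pr[R_\ell=1]=i_\ell/\Delta$. Replace $X$ by $X+z$, where $z=i-\Delta R$.
\item For each $w$, delete from $A_w$ a term $(Q_w,\theta_w)$ chosen uniformly among those that are true for $i$. If there is no such term, the move is undefined.
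\item For each $w$, insert the term $\big(Q_w+R,\ g_w(\ip{Q_w+R}i)\big)$ into $B_w$ at a uniformly random position.
\end{enumerate}
The move is {\it successful} if it is defined and both $u$ and $v$ pass $i$. Note that all deleted and inserted terms are true for $i$, and that
\begin{equation}\label{zmom}
\E z_\ell=0,\qquad|z_\ell|\le\Delta,\qquad\E z_\ell^2\le\Delta m\le2\sqrt d/m^3 .
\end{equation}

The next lemma is the reason why the matchings will be induced.

\begin{lemma}\label{sep}
If a successful $i$-move turns $u$ into $v$, then there is no label $j\ne i$ that both $u$ and $v$ pass.
\end{lemma}
\begin{proof}
Suppose that both pass $j$. The inner products of $X$ and $X+z$ with $i$ and $j$ are all at most $d/10$ in absolute value, so $|\ip z{i-j}|\le0.4d$. Put $x=\ip R{i-j}\Delta/d$. Then $xd=\ip i{i-j}-\ip z{i-j}$, and Lemma~\ref{labels} gives $x\in[\frac12,m^2]$.

The number of deleted terms that are true for $j$ is $\alpha_j(u)-\alpha_j(v)\ge0.8k$. The number of inserted terms that are true for $j$ is $\beta_j(v)-\beta_j(u)\ge0.8k$. So for at least $0.6k$ indices $w$, the deleted term and the inserted term are true for both $i$ and $j$. For each such $w$,
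\[
\|\omega_w\ip{Q_w}{i-j}\Delta/d\|_{\Z}<\tfrac1{20},\qquad
\|\omega_w\ip{Q_w+R}{i-j}\Delta/d\|_{\Z}<\tfrac1{20}.
\]
Hence $\|\omega_wx\|_{\Z}<\frac1{10}$ for at least $0.6k$ indices, contrary to Lemma~\ref{freq}.
\end{proof}

\begin{lemma}\label{succ}
For every label $i$, an $i$-move from a random left state is successful with probability at least $\frac45$.
\end{lemma}
\begin{proof}
The move is undefined with probability at most $k(19/20)^{b+1}=o(1)$. The variance of $\ip Xi$ is $O(\sigma_0^2dm^2)=O(d^2/m)$, and by (\ref{zmom}) that of $\ip zi$ is $O(d^{3/2})$. Both have mean 0. So the two conditions on inner products fail with probability $o(1)$.

Each of $\alpha_i(u)$ and $\beta_i(u)$ has variance at most $k(b+1)/20\le k^2/2000$. By Chebyshev's inequality, with probability at least $0.9$ both are within $0.1k$ of their means. Since $\alpha_i(v)=\alpha_i(u)-k$ and $\beta_i(v)=\beta_i(u)+k$, all four counting conditions then hold.
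\end{proof}

\vskip 5pt

To obtain large matchings, we must also show that the moves do not crowd into a small set of right states. Let $\nu_i(F)$ be the probability that an $i$-move from a random left state is defined and ends in the set $F$.

\begin{lemma}\label{spread}
There is an absolute constant $C$ such that $\nu_i(F)\le C\nu(F)^{1/4}$ for every label $i$ and every set $F$ of right states.
\end{lemma}
\begin{proof}
Define $\nu_i^0$ in the same way as $\nu_i$, but with both $z$ and $R$ replaced by the zero vector. We first compare $\nu_i^0$ with $\nu$, and then $\nu_i$ with $\nu_i^0$. Put $\lambda=(b+1)/20$.

Sum over the $b+1$ possible positions of the term deleted from $A_w$. This shows that the remaining list has density $f=\lambda/(a+1)$ with respect to a random list, where $a$ is the number of its terms that are true for $i$. It also shows that $Q_w$ is independent of the remaining list and keeps its original law. In a random list, $a$ is binomial with parameters $b$ and $\frac1{20}$, so $\E[1/((a+1)\cdots(a+p))]\le\lambda^{-p}$ for $p\ge1$. Since
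\[
\frac1{(a+1)^2}\le\frac1{(a+1)(a+2)}+\frac3{(a+1)(a+2)(a+3)},
\]
we get $\E f^2\le1+3/\lambda$.

Under $\nu_i^0$, the list $B_w$ receives a random term conditioned to be true for $i$. The new list has density $a'/\lambda$ with respect to a random list, where $a'$ is its number of true terms. This density has second moment at most $1+1/\lambda$. The density of $\nu_i^0$ with respect to $\nu$ is the product of these $2k$ factors, which are independent under $\nu$. Its second moment is at most $\exp(4k/\lambda)=O(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs1}
\nu_i^0(F)=O(\nu(F)^{1/2}).
\end{equation}

Next let $\Lambda$ be the density of $(X+z,Q_1+R,\ldots,Q_k+R)$ with respect to the law of $(X,Q_1,\ldots,Q_k)$. We use the usual second moment computation for Gaussian mixtures~\cite{ingster}. For integers $p$ and $p'$, completing the square gives
\[
\sum_{y\in\Z}\frac{\gamma_\sigma(y-p)\,\gamma_\sigma(y-p')}{\gamma_\sigma(y)}=\exp(pp'/\sigma^2).
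\]
Let $(z',R')$ be an independent copy of $(z,R)$. It follows that
\[
\E\Lambda^2=\prod_{\ell=1}^d\E e^{Y_\ell},\qquad\mbox{where}\quad Y_\ell=\frac{z_\ell z_\ell'}{\sigma_0^2}+\frac{kR_\ell R_\ell'}{\sigma_1^2}.
\]
We have $\Pr[R_\ell=1]\le m^5/\sqrt d$ and $k/\sigma_1^2\le m^{-10}$. Together with (\ref{zmom}), this gives $|Y_\ell|\le1$ and
\[
\E Y_\ell\le\frac1d,\qquad
\E Y_\ell^2\le\frac{2(2\sqrt d/m^3)^2}{\sigma_0^4}+\frac2d=\frac{10}d .
\]
As $e^y\le1+y+y^2$ for $|y|\le1$, we conclude that $\E\Lambda^2\le e^{11}$.

The result of a move is a function of the $k+1$ shifted vectors and of data independent of them, namely the remaining terms and the insertion positions. The same function of the unshifted vectors gives $\nu_i^0$. By the Cauchy--Schwarz inequality, $\nu_i(F)\le(e^{11}\nu_i^0(F))^{1/2}$. Now apply (\ref{cs1}).
\end{proof}

\begin{theorem}\label{rsmain}
There is a constant $c_1>0$ such that for every large $n$ there is a bipartite $(r,t)$-RS graph on $n$ vertices with
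\[
r\ge c_1n\qquad\mbox{and}\qquad t\ge n^{c_1/(\log\log n)^{2/3}} .
\]
These graphs can be chosen to form a succinct family.
\end{theorem}
\begin{proof}
The vector $X$ of a random state has entropy $O(d\log d)$. There are $O(b^2)$ terms, each of entropy $O(db)$. Since $b^3\le\log d$, the entropy of $\nu$ is at most $C'd\log d$ for a constant $C'\ge1$. Choose a constant $K\ge1$ with $CK^{-1/4}\le\frac1{10}$, and let
\[
N=2^{\lceil KC'd\log d\rceil}.
\]
Call a right state $v$ {\it heavy} if $\nu(v)\ge1/N$. By Markov's inequality for $\log(1/\nu(v))$, the states that are not heavy have $\nu$-measure at most $1/K$. The states with $\nu_i(v)>K\nu(v)$ also have $\nu$-measure at most $1/K$. Let $V_i$ be the set of heavy states with $\nu_i(v)\le K\nu(v)$. By Lemmas~\ref{succ} and~\ref{spread}, an $i$-move from a random left state is successful and ends in $V_i$ with probability at least $\frac12$.

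\vskip 5pt

{\it The graph.} The right side has $c(v)=\lceil N\nu(v)\rceil$ copies of each heavy state $v$, so it has at most $2N$ vertices. The left side has $N$ vertices. Each of them independently receives a random left state and random data for making moves. These data are a uniform vector $\xi\in\{0,\ldots,\Delta-1\}^d$ and, for each $w$, a random ordering of the positions of $A_w$ and a random insertion position in $B_w$. For a label $i$, we set $R_\ell=1$ when $\xi_\ell<i_\ell$, and delete the first true term in each ordering. This specifies an $i$-move with the correct distribution for every $i$.

Let $N_i(v)$ be the number of left vertices whose $i$-move is successful and ends in $v$. For each heavy $v$, match the first $\min\{N_i(v),c(v)\}$ of these vertices, in order, to copies of $v$. Call the resulting matching $M_i$. The graph is the union of the $M_i$ over $i\in J$. Every vertex of $M_j$ passes $j$. By Lemma~\ref{sep}, $V(M_j)$ spans no edge of $M_i$ for $i\ne j$.

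\vskip 5pt

{\it Size of the matchings.} Let $v\in V_i$ and $c=c(v)$. The variable $Z=N_i(v)$ is binomial with mean $\mu_v\le Kc$. Let $Z'$ be binomial with the same success probability and one trial fewer. By Jensen's inequality,
\[
\E\min\{Z,c\}\ge\E\frac{Zc}{Z+c}=\mu_v\,\E\frac c{Z'+1+c}\ge\frac{\mu_vc}{\mu_v+1+c}\ge\frac{\mu_v}{K+2}.
\]
Summing over $V_i$ gives $\E|M_i|\ge N/(2K+4)$. Changing the data of one left vertex changes $|M_i|$ by at most 1. By the bounded differences inequality~\cite{mcd}, $|M_i|<N/(4K+8)$ has probability $e^{-\Omega(N)}$. There are at most $m^d\le N$ labels. So with probability $1-o(1)$ all the matchings have at least $N/(4K+8)$ edges. Truncate them to a common size, and add isolated vertices to reach the order $n=3N$.

We now have $r=\Omega(n)$, $\log n=\Theta(d\log d)$ and $\log t\ge db/2$. Therefore
\[
\frac{\log t}{\log n}=\Omega\big((\log d)^{-2/3}\big)=\Omega\big((\log\log n)^{-2/3}\big).
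\]

{\it Succinctness.} Since $\sigma_0^2,\sigma_1^2\le d$, an entry of a random state exceeds $d^2$ in absolute value with probability $e^{-\Omega(d^3)}$. Thus no heavy state has such an entry, and with probability $1-o(1)$ no left vertex has one. Fix an outcome with this property and with large matchings. The circuit stores the labels, the numbers $\omega_w$ and the data of all vertices. Given $i$, it computes each move and checks its success with $d^{O(1)}$ gates. It then obtains $M_i$ by sorting the results together with the right vertices. Its size is $Nd^{O(1)}=n(\log n)^{O(1)}$.
\end{proof}

\section{Lower Bounds}
Following~\cite{dvm}, we pack many formulas into one instance of VCP. The new requirement is that a single satisfiable formula must change the optimum by many vertices. We achieve this by storing a whole block of formulas, in encoded form, on each induced matching.

A {\it formula of length $s$} is an $s$-bit string describing a 3-CNF formula; malformed strings count as unsatisfiable. We write UNSAT$_s$ for the set of unsatisfiable formulas of length $s$. Two published tools are needed.

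\begin{lemma}[Dinur {\cite[Section 9]{dinur}}, using Ben-Sasson and Sudan \cite{bs}]\label{tester}
There are $\eta>0$ and a finite alphabet $\Sigma\supseteq\{0,1\}$ with the following property. For every satisfiable Boolean circuit $\Phi$ of size $S$ there is a list of at most $S(\log S)^{O(1)}$ constraints, each on at most two variables. The variables are the inputs of $\Phi$ and auxiliary variables over $\Sigma$. Every input accepted by $\Phi$ extends to an assignment that satisfies all the constraints. If an input has relative Hamming distance at least $\rho$ from every accepted input, then each of its extensions violates at least an $\eta\rho$ fraction of the constraints.
\end{lemma}

The second tool is a good error-correcting code with linear-size encoding circuits~\cite{spielman}. Append to each codeword its complement and pad with zeros. For every large $r$, this gives a map $\mathcal C:\{0,1\}^{\ell}\to\{0,1\}^r$ with $\ell=\Omega(r)$ and circuit size $O(r)$, such that
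\begin{equation}\label{code}
|\{p:\ \mathcal C(z)_p=1,\ \mathcal C(z')_p=0\}|\ge\zeta r\qquad\mbox{whenever }z\ne z' .
\end{equation}
Here $\zeta>0$ is an absolute constant.

\vskip 5pt

\noindent{\bf Packing reduction:} Let $H$ be an $n$-vertex $(r,t)$-RS graph from a succinct family, with $\ell\ge s$. Assume $n\ge s^{c_0}$, where the constant $c_0\ge2$ is large enough that a formula can be evaluated with $s^{c_0}$ gates. The input consists of
\[
T=t\lfloor\ell/s\rfloor
\]
formulas of length $s$. Arrange them in $t$ blocks $z_1,\ldots,z_t\in\{0,1\}^\ell$. Obtain $H'$ from $H$ by deleting the $p$th edge of $M_i$ whenever $\mathcal C(z_i)_p=1$.

For an index $i$ and any block $z$, let $Y(i,z)$ consist of both ends of the $p$th edge of $M_i$ for all $p$ with $\mathcal C(z)_p=1$. Consider a circuit $\Phi$ whose inputs are a vector $y\in\{0,1\}^{V(H)}$, an index $i$, a block $z$, a pointer to one formula in $z$, and a truth assignment. It accepts if the assignment satisfies that formula and $y$ is the incidence vector of $Y(i,z)$. This circuit does not depend on the $T$ given formulas. It has at most $3n$ inputs and, by succinctness and sorting, size $n(\log n)^{O(1)}$. Let $P$ be the number of constraints that Lemma~\ref{tester} gives for $\Phi$.

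We build $G$ as in~\cite{fglss}, with additional conflicts coming from $H'$. A partial assignment is {\it legal} if it does not set $y_u=y_v=1$ for any edge $uv$ of $H'$. The graph $G$ has a vertex for each constraint and each legal satisfying assignment to the variables of that constraint. Two vertices are adjacent if their assignments disagree on a variable, or if their union is not legal. Let $\kappa=|V(G)|-P$, and note that $\kappa\le|V(G)|\le|\Sigma|^2P$.

\begin{lemma}\label{gap}
If one of the $T$ formulas is satisfiable, then $\tau(G)\le\kappa$. Otherwise $\tau(G)\ge\kappa+\eta\zeta rP/(3n)$.
\end{lemma}
\begin{proof}
Suppose that $z_i$ contains a satisfiable formula. The set $Y(i,z_i)$ is independent in $H'$: it spans only edges of $M_i$, and these have been deleted. So $\Phi$ accepts an input whose part $y$ is legal. Extend this input to an assignment that satisfies all the constraints. Its restrictions to the constraints form an independent set of size $P$ in $G$.

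Now suppose that all the formulas are unsatisfiable, and let $I$ be an independent set of $G$. Its vertices belong to different constraints and combine into a legal partial assignment. Give the value 0 to all remaining variables. The resulting vector $y$ is the incidence vector of an independent set of $H'$.

Consider any input accepted by $\Phi$, with index $i$ and block $z$. Then $z$ contains a satisfiable formula, so $z\ne z_i$. By (\ref{code}), $Y(i,z)$ spans at least $\zeta r$ disjoint edges of $H'$. The vector $y$ vanishes on an end of each of them. Thus our input has relative distance at least $\zeta r/(3n)$ from every accepted input. By Lemma~\ref{tester}, $|I|\le P-\eta\zeta rP/(3n)$.
\end{proof}

\vskip 5pt

Put $c_2=\eta\zeta/(4|\Sigma|^2)$. By Lemma~\ref{gap}, the size of any $(1+c_2r/n)$-approximate cover of $G$ reveals whether one of the formulas is satisfiable. After adding isolated vertices, we may assume that
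\begin{equation}\label{order}
n\le|V(G)|\le n(\log n)^{O(1)} .
\end{equation}
The next lemma is the complementary witness argument of~\cite{fs,dvm}. We include its proof because we need it for superpolynomial $T$.

\begin{lemma}\label{witness}
Suppose that an oracle algorithm has ratio at most $1+c_2r/n$ and cost at most $T/2$ on all the graphs $G$ produced above. Then UNSAT$_s$ has a nondeterministic circuit of size $n^{O(1)}$.
\end{lemma}
\begin{proof}
The transcript of a run is determined by its sequence of messages, which we may take to be nonempty. So there are at most $4^{T/2}=2^T$ transcripts.

Let $U$ be a nonempty subset of UNSAT$_s$. For each tuple in $U^T$, fix a run on its graph that does not give up. Some transcript is shared by at least $(|U|/2)^T$ tuples. These tuples involve at least half of the formulas in $U$. Store this transcript and remove those formulas from $U$. Starting with $U=\mbox{UNSAT}_s$, we exhaust $U$ after storing at most $s+1$ transcripts.

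On input $\varphi$, the circuit guesses a tuple containing $\varphi$, a stored transcript and the coins. It builds $G$ and runs the algorithm, taking the oracle's answers from the transcript. It accepts if the messages agree with the transcript and the output cover has more than $(1+c_2r/n)\kappa$ vertices. By Lemma~\ref{gap} and the choice of the transcripts, every unsatisfiable $\varphi$ is accepted. Conversely, an accepted run is a genuine run with the true oracle, so its tuple contains no satisfiable formula.
\end{proof}

\begin{theorem}\label{low1}
Let $0<\delta<1$ and $A=2\lceil2/\delta\rceil+3$. Unless coNP $\subseteq$ NP/poly, no zero-error oracle algorithm for VCP has ratio $1+(\log N)^{-A}$ and cost $O(N^{2-\delta})$ on $N$-vertex graphs.
\end{theorem}
\begin{proof}
Use Lemma~\ref{sphere} with $a=\lceil2/\delta\rceil$, and let $n=\lceil s^{c_0+4/\delta}\rceil$. Then
\[
T=\Omega(tr/s)\ge n^{2-3\delta/4-o(1)} .
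\]
By (\ref{order}), the cost on $G$ is at most $n^{2-\delta+o(1)}$. The ratio is at most $1+(\log n)^{-2a-3}$. For large $s$ these are at most $T/2$ and $1+c_2r/n$, respectively. Lemma~\ref{witness} gives nondeterministic circuits of polynomial size for UNSAT$_s$.
\end{proof}

\vskip 5pt

In particular, under this assumption there is no $(1+\epsilon)$-approximate kernel of size $\epsilon^{-O(1)}\tau^{2-\delta}$ whose reduction and lifting steps take time polynomial in $N$ and $1/\epsilon$.

\begin{theorem}\label{low2}
There are constants $\epsilon_0,c>0$ with the following property. Unless UNSAT$_s$ has nondeterministic circuits of size $s^{O(\log\log s)}$, no zero-error oracle algorithm for VCP has ratio $1+\epsilon_0$ and cost $O(N^{1+c/(\log\log N)^{2/3}})$ on $N$-vertex graphs.
\end{theorem}
\begin{proof}
Use Theorem~\ref{rsmain} with $n=\lceil s^{\log\log s}\rceil$. Let $\epsilon_0=c_1c_2$ and $c=c_1/2$. Put $t_0=n^{c_1/(\log\log n)^{2/3}}$. Since $t_0=s^{\Omega((\log\log s)^{1/3})}$, both $s$ and $\log n$ are $t_0^{o(1)}$. Hence $T\ge nt_0^{1-o(1)}$, while by (\ref{order}) the cost on $G$ is at most $nt_0^{1/2+o(1)}$. For large $s$, Lemma~\ref{witness} applies.
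\end{proof}

\section{Conclusion}
Under the assumption coNP $\not\subseteq$ NP/poly, an inverse polylogarithmic error does not make VCP compressible to $O(n^{2-\delta})$ bits. The ratio $\frac32+\epsilon$ does, if several queries are allowed. Two questions remain open.

\vskip 5pt

The first is the cost of a fixed ratio between 1 and $\frac32$. For ratios close to 1, our lower bound is superlinear but far from quadratic. Any large improvement must produce new graphs, for the following reason, which is essentially due to~\cite{fomin}. After the $\{0,1\}$-reduction, repeatedly ask the oracle for an optimal cover of the edges sent so far, and take a maximal matching among the uncovered edges. If it has fewer than $\epsilon n/4$ edges, adding its ends gives a $(1+\epsilon)$-approximation. Otherwise send the matching to the oracle. The vertex set of each matching spans no edge of the earlier ones. So a lower bound of $n^{1+\delta}$ would yield polynomially many linear-size matchings that are induced in this ordered sense. Conversely, by Lemma~\ref{witness}, succinct RS graphs with $r=\Omega(n)$ and $t=n^{\Omega(1)}$ would give such a lower bound for some $\epsilon>0$, unless coNP $\subseteq$ NP/poly.

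In our construction a state has entropy $O(d\log d+db^3)$, while a label carries $\Theta(db)$ bits. The term $db^3$ pays for $O(b)$ lists of $O(b)$ terms each. Reducing it is the natural way to improve the exponent $\frac23$. We have not tried to optimize the constant $c_1$, which is very small.

\vskip 5pt

The second question is whether some fixed ratio below 2 can be attained with a single query of size $O(\tau^{2-\delta})$. The Union Algorithm uses the earlier answers to choose each query, and we do not know how to avoid this.

\end{document}
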